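# Regret Bounds for Tempered Optimism via a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Haddouche, Wintenberger and Guedj proved a dimension-free dynamic regret bound for non-convex losses, given an approximate optimisation oracle. Their proof, like the usual analysis of Online Gradient Descent, first studies one step against a frozen expert and then pays for moving that expert. We obtain the same bound, with the same constants and assumptions, in one stage. The motion of the expert is placed in the projection residual, and the resulting identity is squared. As a complement, we shorten the proof of their high-probability bound for convex losses and remove its exp-concavity assumption.

## 1 Introduction

An online learner picks a point $x_t$ in a set $\mathcal K$ and then discovers a loss $\ell_t$. In a changing environment, it is judged by its *dynamic regret*, which is usually bounded through the *path length* of a reference sequence $\nu$:

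$$
\operatorname{D\text{-}Regret}_T=\sum_{t=1}^T\Big(\ell_t(x_t)-\inf_{\mathcal K}\ell_t\Big),
\qquad
P_T(\nu)=\sum_{t=1}^{T-1}\|\nu_{t+1}-\nu_t\|.
$$

**Dynamic regret of gradient descent.** Path-length bounds for Online Gradient Descent (OGD) on convex losses go back to Zinkevich (2003). The standard argument produces the differences $\|x_t-\nu_t\|^2-\|x_{t+1}-\nu_t\|^2$. These do not telescope, so a second stage is needed. It can be a summation by parts (Zinkevich, 2003; Zhang et al., 2018, Theorem 1), or a comparison of two squared distances through the reverse triangle inequality (*e.g.* Pineci and Xu, 2026, Proposition E.5).

**Tempered optimism.** Haddouche et al. (2023) reach non-convex losses by taking as *expert* $\nu_t$ an approximate minimiser of $\ell_t$, and by querying the gradient at a random point between $\nu_t$ and $x_t$. This sampling device comes from Zhang et al. (2020) and Cutkosky et al. (2023). The resulting guarantee, their Theorem 2.2, is the main result considered here. Capitaine et al. (2025) adapt the method to decision-focused learning.

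**Contributions and outline.** In Section 2 we prove that theorem without the second stage. The point is to *test the projection against the next expert $\nu_{t+1}$*, rather than the one that generated the gradient. In Section 3 we turn to their results for convex losses, where one concentration inequality replaces three. The appendices serve Section 3 only.

## 2 Online Non-Convex Learning via a Single Identity

**Framework.** Let $\mathcal K\subseteq\mathbb R^d$ be nonempty, closed and convex, with Euclidean diameter $D<\infty$. The losses are differentiable, possibly non-convex, and satisfy $\|\nabla\ell_t\|\le G$ on $\mathcal K$. We use one property of the projection $p=\Pi_{\mathcal K}(y)$:

$$
\langle y-p,\;p-v\rangle\ge0\qquad\text{for all }v\in\mathcal K. \tag{1}
$$

It holds because $s\mapsto\frac12\|y-p+s(p-v)\|^2$ is minimised over $[0,1]$ at $s=0$, where its derivative is the left-hand side.

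**Definition 2.1.** A map $\mathbf O$ from losses to $\mathcal K$ is a *$\xi$-approximate optimisation oracle* if $\ell(\mathbf O(\ell))\le\inf_{\mathcal K}\ell+\xi$ for every loss $\ell$.

**Algorithm 1 (Optimistically Tempered OGD; Haddouche et al., 2023).** Fix $x_1\in\mathcal K$ and $\eta>0$. At each round $t=1,\dots,T$:

1. Play $x_t$, receive $\ell_t$ and set $\nu_t=\mathbf O(\ell_t)$.
2. Draw $u_t$ uniformly on $[0,1]$, independently of everything so far.
3. Set $g_t=\nabla\ell_t\big(\nu_t+u_t(x_t-\nu_t)\big)$ and $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta g_t)$.

**Theorem 2.2 (Haddouche et al., 2023).** *For every $\eta>0$ and every $\xi$-approximate optimisation oracle, Algorithm 1 satisfies*

$$
\mathbb E\big[\operatorname{D\text{-}Regret}_T\big]\le\frac{D^2+2D\,\mathbb E[P_T(\nu)]}{2\eta}+\frac{\eta}{2}G^2T+\xi T,
$$

*where the expectations are over $u_1,\dots,u_T$.*

For a fixed sequence of losses, $P_T(\nu)$ is deterministic and this is exactly the original statement. Writing $\mathbb E[P_T(\nu)]$ also covers losses that depend on earlier draws.

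**Comparison with literature.** The original proof passes through the mixed distance $\|x_{t+1}-\nu_t\|$ and estimates it twice. The upper bound uses non-expansiveness of the projection. The lower bound factors a difference of squares, applies the reverse triangle inequality and bounds two distances by $D$. The two estimates are then chained. Below, the mixed distance is never formed, and the first recursion obtained already telescopes.

The closest computation we know is that of Meunier and Hendrickx (2026, Lemma 3.3), who square the OGD update together with its projection residual against a *fixed* comparator. Our addition is that the residual can also carry the motion of the comparator. The final averaging over $u_t$ is the same as in the original proof.

**Proof.** Put $\nu_{T+1}:=\nu_T$ and $e_t:=x_t-\nu_t$, so that $\|e_t\|\le D$. We have the identity

$$
e_t-\eta g_t=e_{t+1}+w_t,
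\qquad
w_t:=(x_t-\eta g_t-x_{t+1})+(\nu_{t+1}-\nu_t). \tag{2}
$$

By (1) with $v=\nu_{t+1}$, the first bracket of $w_t$ has a nonnegative inner product with $e_{t+1}$. Cauchy–Schwarz on the second then gives $\langle e_{t+1},w_t\rangle\ge-D\|\nu_{t+1}-\nu_t\|$. Square (2) and discard $\|w_t\|^2$:

$$
\|e_t\|^2-2\eta\langle g_t,e_t\rangle+\eta^2\|g_t\|^2\;\ge\;\|e_{t+1}\|^2-2D\|\nu_{t+1}-\nu_t\|.
$$

Summing over $t=1,\dots,T$ yields

$$
2\eta\sum_{t=1}^T\langle g_t,e_t\rangle\le D^2+2DP_T(\nu)+\eta^2G^2T. \tag{3}
$$

Finally, $\langle g_t,e_t\rangle$ is the derivative at $u_t$ of the Lipschitz function $u\mapsto\ell_t(\nu_t+ue_t)$. Its mean over $u_t$ is therefore

$$
\ell_t(x_t)-\ell_t(\nu_t)\;\ge\;\ell_t(x_t)-\inf_{\mathcal K}\ell_t-\xi.
$$

Take expectations in (3) and divide by $2\eta$. $\qquad\blacksquare$

**Role of the next expert.** The learner does not know $\nu_{t+1}$ when it computes $x_{t+1}$. This is harmless, since (1) holds for all $v\in\mathcal K$ at once, and so (3) holds for every realisation of the draws. Leaving $\sum_t\|g_t\|^2$ in (3) in place of $G^2T$ also recovers the gradient-dependent refinement noted by Haddouche et al.

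## 3 A Complement for Online Convex Learning

Assume now that the losses are convex and that $D,G>0$. Set $\eta_t=D/(G\sqrt t)$.

**Constructing experts.** At round $t$, start from a point $v_1\in\mathcal K$ determined by the observations so far. Iterate $v_{j+1}=\Pi_{\mathcal K}(v_j-\eta_j\nabla\ell_t(v_j))$ and let $\nu_t=\frac1t\sum_{j=1}^tv_j$. This covers the procedure Construct of Haddouche et al. with the step sizes their proof uses. Their statements print $1/(\lambda j)$, although no strong convexity parameter $\lambda$ is assumed.

**Algorithm 2 (Dynamic OGD; Haddouche et al., 2023).** Fix $x_1,\nu_0\in\mathcal K$. At each round $t$:

1. Set $y_t=x_t-\eta_t\nabla\ell_t(x_t)$ and $m_t=(\nu_t+\nu_{t-1})/2$.
2. Set $z_t=2m_t-y_t$ if $\langle y_t-m_t,\nu_t-\nu_{t-1}\rangle<0$, and $z_t=y_t$ otherwise.
3. Set $x_{t+1}=\Pi_{\mathcal K}(z_t)$.

For random losses adapted to a filtration $(\mathcal F_t)$, write $L_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$.

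**Theorem 3.1.** *Fix $T\ge1$. With the experts above, Algorithm 2 satisfies*

$$
\operatorname{D\text{-}Regret}_T\le GP_T(\nu)+\tfrac92GD\sqrt T. \tag{4}
$$

*Moreover, for $\delta\in(0,1)$ there is an event of probability at least $1-\delta$ on which each predictable sequence $(q_t)$ in $\mathcal K$ satisfies, almost surely,*

$$
\sum_{t=1}^T\big(L_t(x_t)-L_t(q_t)\big)\le GP_T(\nu)+\tfrac92GD\sqrt T+GD\sqrt{\tfrac T2\log\tfrac1\delta}. \tag{5}
$$

The proof is in Appendix B. For other adapted experts with $\ell_t(\nu_t)-\inf_{\mathcal K}\ell_t=\mathcal O(1/\sqrt t)$, only the constant in front of $\sqrt T$ changes.

**Comparison with literature.** Bound (4) is Theorem 3.3 of Haddouche et al., and we merely condense their argument. Bound (5) is their Theorem 3.4, with explicit constants and without stochastic exp-concavity. As in their proof, the horizon is fixed before the probability is taken. They combine two inequalities from stochastic online convex optimisation with the Azuma–Hoeffding inequality. We need only the last one, applied as in the online-to-batch argument of Cesa-Bianchi et al. (2004).

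## 4 Conclusion

The non-convex guarantee for tempered optimism follows from squaring (2), summing and averaging. The original proof was already elementary, and the gain is the removal of its separate treatment of the moving expert. Since (3) holds for arbitrary vectors $g_t$ of norm at most $G$ and arbitrary points $\nu_t\in\mathcal K$, the same shortcut applies to the classical dynamic regret bound for OGD.

## A Technical background

**Azuma–Hoeffding inequality** (see Cesa-Bianchi and Lugosi, 2006, Appendix A). If each $r_t\in[0,c]$ is $\mathcal F_t$-measurable, then with probability at least $1-\delta$,

$$
\sum_{t=1}^T\mathbb E[r_t\mid\mathcal F_{t-1}]\le\sum_{t=1}^Tr_t+c\sqrt{\tfrac T2\log\tfrac1\delta}.
$$

**Projections.** For $p=\Pi_{\mathcal K}(y)$ and $v\in\mathcal K$, squaring $y-v=(p-v)+(y-p)$ and using (1) gives $\|p-v\|\le\|y-v\|$.

**Decreasing steps** (Zinkevich, 2003). Suppose that vectors $a_t,h_t$ satisfy $\|a_t\|\le D$, $\|h_t\|\le G$ and $\|a_{t+1}\|\le\|a_t-\eta_th_t\|$. Square the last inequality, divide by $2\eta_t$ and sum. With $1/\eta_0:=0$, this gives

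$$
\begin{aligned}
\sum_{t=1}^n\langle h_t,a_t\rangle
&\le\sum_{t=1}^n\frac{\|a_t\|^2}{2}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+\frac{G^2}2\sum_{t=1}^n\eta_t\\
&\le\frac{D^2}{2\eta_n}+GD\sqrt n=\frac32GD\sqrt n .
\end{aligned} \tag{6}
$$

## B Proof of Theorem 3.1

**Deterministic bound.** We first check that $\|z_t-\nu_t\|\le\|y_t-\nu_{t-1}\|$. In the first case of step 2, $z_t-\nu_t=\nu_{t-1}-y_t$. In the second, $z_t=y_t$ and

$$
\|y_t-\nu_{t-1}\|^2-\|y_t-\nu_t\|^2=2\langle y_t-m_t,\nu_t-\nu_{t-1}\rangle\ge0.
$$

Hence (6) applies to $a_t=x_t-\nu_{t-1}$ and $h_t=\nabla\ell_t(x_t)$. By convexity,

$$
\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(\nu_{t-1})\big)\le\tfrac32GD\sqrt T.
$$

The losses are $G$-Lipschitz and $\|\nu_1-\nu_0\|\le D$, so

$$
\sum_{t=1}^T\big(\ell_t(\nu_{t-1})-\ell_t(\nu_t)\big)\le GD+GP_T(\nu).
$$

Next, fix $t$ and a minimiser $x_t^*$ of $\ell_t$ on the compact set $\mathcal K$. Apply (6) with $n=t$, $a_j=v_j-x_t^*$ and $h_j=\nabla\ell_t(v_j)$. Convexity gives $\ell_t(\nu_t)-\ell_t(x_t^*)\le\frac32GD/\sqrt t$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$,

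$$
\sum_{t=1}^T\big(\ell_t(\nu_t)-\ell_t(x_t^*)\big)\le3GD\sqrt T-\tfrac32GD.
$$

Adding the last three displays proves (4).

**High-probability bound.** Let $r_t=\ell_t(x_t)-\inf_{\mathcal K}\ell_t\in[0,GD]$. As $x_t$ and $q_t$ are $\mathcal F_{t-1}$-measurable,

$$
L_t(x_t)-L_t(q_t)\le\mathbb E[r_t\mid\mathcal F_{t-1}]\quad\text{almost surely}.
$$

Apply the Azuma–Hoeffding inequality with $c=GD$, and bound $\sum_tr_t$ by (4). The resulting event does not involve $(q_t)$, which proves (5). $\qquad\blacksquare$
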